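# Which Neural Networks Can Learn Weak Signals?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Xiu (2024) prove that Ridge improves on the zero predictor under weak signals while Lasso does not, and their simulations suggest that neural networks with an $\ell_2$ penalty share Ridge's advantage. We ask how much of Ridge's gain such a network obtains. For a smooth activation with all parameters penalized, the answer depends on one explicit number $\Gamma$, built from three derivatives of the activation at zero, the noise level, and the design. If $\Gamma<1$, a suitably tuned local minimizer obtains the whole gain. If $\Gamma>1$, the fit jumps from essentially zero to a fixed amount of overfitting, and no penalty bounded away from zero obtains any of it. This failure holds for global minimizers at every width and for all local minimizers at fixed width. With standardized data and independent covariates, GELU networks fail once $p/n$ exceeds $0.01$. ReLU networks obtain at best the fraction $\pi/(2\pi-2)\approx0.73$ as $p/n\to\infty$, and this fraction is attained. Leaving the biases unpenalized restores the whole gain for wide GELU, SiLU, tanh and ReLU networks.

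**Keywords:** Weak Signals, Neural Networks, Weight Decay, Precise Error, Phase Transition

## 1 Introduction

Many economic forecasts rely on a large number of covariates that jointly explain very little. Shen and Xiu (2024) formalize this with a regression whose signal strength $\tau$ vanishes as the sample size $n$ and the dimension $p$ grow. Predicting zero is then optimal to first order. Ridge lowers the prediction error by a further amount of order $n\tau^2/p$, whereas Lasso does not. In their simulations and applications, networks with an $\ell_2$ penalty also do well, which suggests that the form of the penalty is what matters.

There is a reason to doubt this reading. An $\ell_2$ penalty on both layers of a network behaves like an $\ell_1$ penalty on its hidden units. As with Lasso, a finite penalty sets the fit exactly to zero. To learn a weak signal, the network must leave zero by a very small amount and in the right direction. This leads to our question: *what fraction of Ridge's gain does an $\ell_2$-penalized network obtain, and what determines that fraction?*

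We find that the fraction can be zero, one, or strictly in between. It depends on choices that are usually treated as implementation details.

Our main result is a sharp boundary for smooth activations. As a unit grows, its curvature lets it fit more of the noise. If this reward outweighs the curvature of the squared loss, small networks are unstable, and the fitted network skips the entire range of sizes at which it could match Ridge. We compute both effects and reduce the comparison to a single number $\Gamma$. At the ratio $p/n=0.6$ used by Shen and Xiu, and with standardized independent covariates, tanh is on the learning side of the boundary, while GELU and SiLU are far on the other side.

Two further results complete the comparison. ReLU networks leave zero gradually, but they carry a nonlinear component that does not shrink relative to the linear one. When $p/n\to\infty$, it costs about 27% of the gain. Finally, if the biases are exempt from the penalty, each unit can move to the steepest point of its activation, and the network matches Ridge.

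Two lines of research are closest to this paper. The first compares estimators at low signal-to-noise ratios. Wang et al. (2020) treat bridge estimators. Shen and Xiu (2024) treat Ridge and Lasso, and their evidence on networks is numerical. We know of no earlier precise error result for trained nonlinear networks in this regime.

The second studies weight decay. The equivalence with an $\ell_1$ penalty on ReLU units appears in Neyshabur et al. (2015). Ziyin and Ueda (2023) show that *linear* networks leave zero continuously with one hidden layer and discontinuously with more. We show that, with a nonlinear activation, high-dimensional sampling noise can make the transition discontinuous with a single hidden layer, and we locate the boundary. Our expansion is a high-dimensional version of the classical analysis of a pitchfork bifurcation (Golubitsky and Schaeffer, 1985).

For exactly orthogonal inputs, Ergen and Pilanci (2021) and Boursier et al. (2022) identify the two-unit ReLU solution that underlies our Theorem 3. Our contribution there is its balance and its prediction error at the weak-signal scale. Wang et al. (2022) show that ReLU networks with a skip connection can recover a linear model when $n>2p$, and Erba et al. (2025) derive precise errors for quadratic activations. Boursier and Flammarion (2023) show that penalizing biases changes univariate interpolators. Our treatment of unpenalized biases adapts the Wasserstein bound for projections of Gaussian data of Montanari and Zhou (2022).

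Section 2 states the results and Section 3 concludes. Appendix A proves the theorems, using lemmas proved in Appendix B.

**Notation:** For $a,b\in\mathbb R^n$, write $\langle a,b\rangle_n=a^\top b/n$, $\|a\|_{n,q}=(n^{-1}\sum_i|a_i|^q)^{1/q}$ and $\|a\|_n=\|a\|_{n,2}$. The mean of $a$ is $\bar a$. Products $ab$ and scalar functions act entrywise, and $a_\pm=\max(\pm a,0)$. We use $\|\cdot\|$ for Euclidean and spectral norms. For functions of a new covariate vector $x$, $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ are the $L^2$ inner product and norm. The constant $C$ may change between lines, and "w.p.a.1" means with probability approaching one.

## 2 Theoretical Results

### 2.1 Model Setup

We observe $y=X\beta_0+\varepsilon$, where $X\in\mathbb R^{n\times p}$, $\beta_0$ and $\varepsilon$ are independent.

**Assumption 1.** *The rows of $X$, and the new covariate vector $x$, are i.i.d. $\mathcal N(0,\Sigma)$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity, $\operatorname{Tr}\Sigma=p$, and $p^{-1}\operatorname{Tr}\Sigma^2\to\theta_2$. Moreover, $\varepsilon\sim\mathcal N(0,\sigma^2\mathbb I)$ and $\beta_0\sim\mathcal N(0,p^{-1}\tau\mathbb I)$.*

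**Assumption 2.** *$c_n:=p/n\to c\in(0,\infty]$, $\tau\to0$, and $n\tau^2\to\infty$.*

Assumption 1 is the Gaussian case of the model of Shen and Xiu (2024), with independent observations. Their Assumption 4 implies our Assumption 2.

### 2.2 Estimators

A network with activation $\phi$ and width $K$ has parameters $\Theta=(a_k,w_k,b_k)_{k\le K}$. Its prediction and training objective are

$$f(x)=\sum_{k=1}^Ka_k\phi(w_k^\top x+b_k),\qquad L(\Theta)=\|y-F\|_n^2+\lambda\|\Theta\|^2,\tag{1}$$

where $F$ is the vector of fitted values. Here weight decay applies to every parameter. Section 2.6 exempts the biases.

We call $\Theta$ *stable* if the gradient of $L$ vanishes there and the Hessian is positive semidefinite. Every local minimizer is stable. Stable points are also the natural limits of randomly initialized gradient descent (Lee et al., 2016).

### 2.3 Bayes Risk and Relative Efficiency

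Let $f_0(x)=\beta_0^\top x$ and $\omega_n=\tau/(\sigma\sqrt{c_n})$. Optimally tuned Ridge is the Bayes predictor, and its gain over zero is $\theta_2\omega_n^2(1+o_{\rm P}(1))$. We define the *efficiency* of a predictor $f$ as

$$\mathcal E(f)=\frac{\|f_0\|_x^2-\|f-f_0\|_x^2}{\theta_2\omega_n^2}.$$

This equals $-\sigma^2\Delta/\theta_2$, where $\Delta$ is the relative prediction error of Shen and Xiu. Zero has efficiency $0$, and optimal Ridge has limiting efficiency $1$. When minimizers are not unique, statements about $\mathcal E$ apply to any data-dependent choice among them.

### 2.4 Analysis of Smooth Networks

**Assumption 3.** *$\phi\in C^4$, $\phi(0)=0$, $\phi'(0)>0$, and $(1+z^2)\phi^{(j)}(z)$ is bounded for $j=2,3,4$.*

Write $\phi_j=\phi^{(j)}(0)$. For $c<\infty$, define

$$\boxed{\ \Gamma=\frac{\sigma\sqrt c}{\phi_1^3}\left(\phi_2^2\,\frac{1+\theta_2+3c}{\theta_2+c}+\phi_1\phi_3\right).\ }\tag{2}$$

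**Theorem 1.** *Suppose Assumptions 1–3 hold, $c<\infty$, and $\Gamma>1$. Fix $\underline\lambda>0$ and an integer $\bar K$. There is $\delta>0$ such that, w.p.a.1, simultaneously for all $\lambda\ge\underline\lambda$:*

*(i) at every width, each global minimizer of (1) has $f=0$ or $\|f\|_x\ge\delta$;*

*(ii) at every width $K\le\bar K$, each stable point has $\|f\|_x\le n^{-1}\log^2n$ or $\|f\|_x\ge\delta$.*

*In both cases $\mathcal E(f)\le o_{\rm P}(1)$, however $\lambda\ge\underline\lambda$ is chosen from the data.*

A predictor needs a norm of order $\tau$ to obtain a positive fraction of Ridge's gain. Theorem 1 says that no such predictor lies on the regularization path, so no tuning method can find one. On the other side of the boundary, the network can match Ridge.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $c<\infty$, and $\Gamma<1$. Fix $K\ge1$ and $t>0$. Let $J=1$ if $\Gamma\ge0$ and $J=K$ otherwise. With $\tilde X=(X,\mathbf 1)$, set*

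$$\lambda=\phi_1\left\{n^{-1}\|\tilde X^\top y\|-t(\theta_2+c)(1-\Gamma/J)\,\omega_n\right\}.$$

*There is $\delta>0$ such that, w.p.a.1, (1) has a local minimizer with $\|f\|_x\le\delta$. Any stable point with $\|f\|_x\le\delta$ satisfies*

$$\mathcal E(f)\xrightarrow{\rm P}2t-t^2.$$

*In particular, $t=1$ gives efficiency one.*

The source of $\Gamma$ is as follows. The zero network loses stability at $\lambda_0=\phi_1\|\tilde X^\top y\|/n$. A unit of size $s$ first points along $\tilde X^\top y$, which is essentially Ridge's direction. It then bends toward a second direction that fits noise. Along this path, the objective changes by approximately

$$-2(\lambda_0-\lambda)s^2+\phi_1^2(\theta_2+c)(1-\Gamma)s^4.$$

A small nonzero minimum exists only when the quartic coefficient is positive.

**Table 1: The Boundary for Common Activations**

| Activation | $(\phi_1,\phi_2,\phi_3)$ | $\Gamma>1$ when | $\Gamma$ at $c=0.6$ |
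|---|---|---|---|
| GELU, $z\Phi(z)$ | $(1/2,\sqrt{2/\pi},0)$ | $c>0.0095$ | $9.37$ |
| SiLU, $z/(1+e^{-z})$ | $(1/2,1/2,0)$ | $c>0.059$ | $3.68$ |
| Shifted softplus, $\log\frac{1+e^z}{2}$ | $(1/2,1/4,0)$ | $c>0.69$ | $0.92$ |
| $\tanh z$ | $(1,0,-2)$ | never | $-1.55$ |

Note: Entries are rounded evaluations of (2) with $\Sigma=\mathbb I$ and $\sigma=1$. Here $\Phi$ is the standard normal distribution function.

Since $\Gamma\to0$ as $c\to0$, the failure is a high-dimensional effect. Also, $\Gamma$ is proportional to $\sigma$. Recording returns in percent rather than in decimals multiplies it by 100, and can turn full efficiency into none. This parallels the sensitivity to normalization that Kolesár et al. (2024) document for sparse estimators.

Even when $\Gamma<1$, Theorem 2 gives a gain only for $0<t<2$. This is an interval of penalties with length of order $\tau$, which a coarse tuning grid can miss.

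### 2.5 Analysis of ReLU Networks

For $\phi(z)=z_+$, zero is a global minimizer exactly when $\lambda\ge\lambda_{\max}:=\max_{\|w\|=1}|\langle y,(\tilde Xw)_+\rangle_n|$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $c=\infty$, and let $\phi(z)=z_+$. Let $f$ be a global minimizer of (1) at any width $K\ge2$. For every data-dependent $\lambda>0$,*

$$\mathcal E(f)\le\frac{\pi}{2(\pi-1)}+o_{\rm P}(1).$$

*If $\lambda=\lambda_{\max}(1-2t\tau/\sigma^2)$ for a fixed $t>0$, then $\mathcal E(f)\xrightarrow{\rm P}2t-2(1-1/\pi)t^2$. The upper bound is attained at $t=\pi/(2\pi-2)$.*

The network uses one unit for the positive responses and another for the negative ones. Their odd parts add up to a multiple of the Ridge predictor. Their even parts carry no signal and do not cancel out of sample.

### 2.6 Unpenalized Biases

Now add an intercept to $f$, and penalize neither the intercept nor the biases:

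$$L^\circ=\|y-F\|_n^2+\lambda\sum_{k=1}^K\left(a_k^2+\|w_k\|^2\right).\tag{3}$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $c<\infty$. Let $\phi$ be $\Lambda$-Lipschitz and $C^3$ near a point $b_*$ at which $|\phi'(b_*)|=\Lambda>0$. Suppose that $K\to\infty$, or that $\phi$ is affine near $b_*$. With $y^\circ=y-\bar y\mathbf 1$ and a fixed $t>0$, set*

$$\lambda=\Lambda\left\{n^{-1}\|X^\top y^\circ\|-t(\theta_2+c)\,\omega_n\right\}.$$

*Any network whose objective (3) is within $o_{\rm P}(\tau^2)$ of the infimum satisfies $\mathcal E(f)\xrightarrow{\rm P}2t-t^2$.*

This covers GELU, SiLU, tanh and ReLU. At a point of maximal slope, $\phi''=0$ and $\phi'\phi'''\le0$, so a free bias removes the destabilizing terms in (2). Thus the same wide GELU network, at $p/n=0.6$ and with standardized independent covariates, has efficiency at most zero under (1) and efficiency one under (3).

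## 3 Conclusion

An $\ell_2$ penalty does not by itself enable a network to learn weak signals. With all parameters penalized, the outcome for smooth activations is decided by whether $\Gamma$ exceeds one, and ReLU loses a fixed share of Ridge's gain when $p/n\to\infty$. The results favor leaving biases unpenalized and tuning finely just below the penalty at which the fit vanishes.

Our analysis assumes Gaussian data, a linear signal, and training to convergence, so it does not address early stopping. It leaves open the case $\Gamma=1$, vanishing penalties in Theorem 1, and the efficiency of ReLU under (1) at finite $p/n$. The local minimizer in Theorem 2 is not claimed to be global.

## A Mathematical Proofs

When treating (1), we absorb $b_k$ into $w_k$ and write $\tilde x=(x^\top,1)^\top$, $z_k=\tilde Xw_k$ and $e=y-F$. Define

$$\rho_n=\frac{\|\tilde X^\top y\|}{n},\qquad u=\frac{\tilde X^\top y}{n\rho_n},\qquad h=\tilde Xu,\qquad v=\frac{\tilde X^\top(yh)}{n\rho_n}.$$

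Let $\hat u=X^\top y/\|X^\top y\|$ and $\ell(x)=\hat u^\top x$. For $c<\infty$, put

$$\rho=\sigma\sqrt c,\qquad N=\theta_2+c,\qquad V=1+\theta_2+3c,\qquad\epsilon_n=\sqrt{n^{-1}\log n}.$$

Under Assumption 3, put also

$$\lambda_0=\phi_1\rho_n,\qquad\kappa=\phi_2/\phi_1,\qquad\alpha=\phi_1^2N,\qquad\gamma=\rho(\phi_2\kappa V+\phi_3N),\qquad m=\sum_ka_k^2.$$

Then $\Gamma=\gamma/\alpha$. In Sections A.1 and A.2, and in Lemmas 3–5, we work with arbitrary sequences of realizations in the events $E_n$ of Lemma 2, so the estimates are deterministic. Remainders in $\mathbb R^n$ are measured in $\|\cdot\|_n$.

A stationary point of (1) satisfies

$$\lambda a_k=\langle e,\phi(z_k)\rangle_n,\qquad\lambda w_k=a_k\,n^{-1}\tilde X^\top\big(e\,\phi'(z_k)\big).\tag{A1}$$

The first equation gives $\lambda m=\langle e,F\rangle_n=\langle e,y\rangle_n-\|e\|_n^2$, so $\|e\|_n\le\|y\|_n$. For $\lambda\ge\underline\lambda$, it follows that

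$$\lambda m\le\langle y,F\rangle_n,\qquad m\le C,\qquad\|w_k\|\le C|a_k|,\qquad\|F\|_n+\|f\|_x\le Cm.\tag{A2}$$

If $\Theta\ne0$, multiplying the bounds from the two equations in (A1) also gives $\lambda\le C$. None of these constants depends on $K$.

### A.1 Proof of Theorem 1

(i) Suppose there is a sequence of global minimizers with $0<m\to0$. By Lemma 3, $\lambda-\lambda_0\to0$. By (A2), $L(\Theta)-L(0)\to0$.

Compare with the single unit $a=s$, $w=su+\kappa s^2v$, for a small fixed $s>0$. Estimate (B2), applied to $\psi(z)=\phi(z)-\phi_1z$, gives

$$\langle y,F\rangle_n=\lambda_0s^2+\rho\left(\phi_2\kappa V+\tfrac12\phi_3N\right)s^4+O(s^{9/2})+o(1).$$

For this unit, $\|F\|_n^2=\alpha s^4+O(s^5)+o(1)$, and the penalty is $2\lambda_0s^2+\rho\phi_2\kappa Vs^4+o(1)$. Its objective is therefore

$$L(0)+(\alpha-\gamma)s^4+O(s^{9/2})+o(1).$$

Since $\gamma>\alpha$, this contradicts global minimality when $s$ is small. Hence there is $\delta_1>0$ such that, for large $n$, every nonzero global minimizer has $m\ge\delta_1$. Lemma 5 then gives $\|f\|_x\ge\delta$.

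(ii) Suppose there is a sequence of stable points with $m\to0$ and $\|f\|_x>n^{-1}\log^2n$. By (A2), $m/\epsilon_n^2\to\infty$. Apply Lemma 4 with $t_k=1$ for the largest unit and $t_j=0$ for the others. Half the second derivative is $4(\alpha-\gamma)a_k^4+o(m^2)$. This is negative because $a_k^2\ge m/\bar K$, which contradicts stability. Lemma 5 again gives the claim.

Finally, Lemma 1 shows that $\mathcal E(f)=o_{\rm P}(1)$ when $\|f\|_x\le n^{-1}\log^2n=o(\omega_n)$, and that $\mathcal E(f)<0$ w.p.a.1 when $\|f\|_x\ge\delta$. $\square$

### A.2 Proof of Theorem 2

Here $\lambda_0-\lambda\asymp\tau$, and $\epsilon_n^2=o(\tau)$.

*Step 1: an empty range.* Consider stationary points for penalties $\lambda'\ge\lambda$, with $m\to0$ and $m/\tau\to\infty$. Lemma 3 would give

$$C\tau\ge\lambda_0-\lambda'\ge\alpha(1-\Gamma_+)m-o(m),$$

which is impossible. Hence there are $C_1,\delta_1>0$ such that, for large $n$, no stationary point for any $\lambda'\ge\lambda$ has $C_1\tau\le m\le\delta_1$.

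*Step 2: existence.* Minimize $L$ over the ball $\|\Theta\|^2\le\sqrt\tau$. A minimizer on the boundary would be stationary for some $\lambda'\ge\lambda$, with $m\asymp\sqrt\tau$ by (A2). Step 1 excludes this. The minimizer is therefore a local minimizer of $L$, and it has $\|f\|_x\to0$.

*Step 3: size.* Choose $\delta$ from Lemma 5 so that $\|f\|_x\le\delta$ implies $m<\delta_1$. A stable point with $\|f\|_x\le\delta$ then has $m\le C_1\tau$.

If one of its units is zero, the second derivative in the direction $(a_k,w_k)=(1,u)$ of that unit shows that

$$\lambda\ge\phi_1\langle e,h\rangle_n=\lambda_0-\phi_1\langle F,h\rangle_n.\tag{A3}$$

In particular $\Theta\neq0$. Lemma 3 gives $\tau\le C(m+\epsilon_n\sqrt m)$, so $m\asymp\tau$. For every nonzero unit we thus have

$$\lambda_0-\lambda=\alpha m-\gamma a_k^2+o(m).\tag{A4}$$

If $\gamma\ne0$, all nonzero units have the same $a_k^2$ up to $o(m)$. We determine their number in each case.

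- If $\gamma>0$ and two units are nonzero, Lemma 4 with weights $1$ and $-1$ on them gives a negative second derivative. So exactly one unit is nonzero.
- If $\gamma<0$ and some unit is zero, (A3) and Lemma 3 give $\lambda_0-\lambda\le\alpha m+o(m)$, contradicting (A4). So all $K$ units are nonzero.

In all cases, including $\gamma=0$, we obtain $\lambda_0-\lambda=(\alpha-\gamma/J)m+o(m)$. Equivalently, $\phi_1m=t\omega_n(1+o(1))$.

*Step 4: efficiency.* By Lemma 3, $w_k=a_k(u+o(1))$. Since $|\phi(z)-\phi_1z|\le Cz^2$, we get $f=\phi_1m\,u^\top\tilde x+o(m)$ in $\|\cdot\|_x$. The last coordinate of $u$ is $\bar y/\rho_n=o_{\rm P}(1)$. Hence $f=t\omega_n\ell+o_{\rm P}(\omega_n)$, and Lemma 1 completes the proof. $\square$

### A.3 Proof of Theorem 3

Since $p/n\to\infty$, standard Gaussian covariance bounds give, in spectral norm,

$$p^{-1}\tilde X\tilde X^\top=\mathbb I+o_{\rm P}(1),\qquad p^{-1}X\Sigma X^\top=\theta_2\mathbb I+o_{\rm P}(1).$$

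Put $M_k=|a_k|\|w_k\|$ and $\hat w_k=w_k/\|w_k\|$. Let $M^+$ and $M^-$ be the sums of $M_k$ over units with $a_k>0$ and $a_k<0$, and let $M=M^++M^-$. We may assume $M>0$.

*Step 1: stability.* For $q\ge0$ with $\|q\|_n=1$, let $w_q=\tilde X^\top q/\|\tilde X^\top q\|$. For a unit vector $w$, let $z=\tilde Xw/\sqrt{c_n}$ and $D(q,w)=1-\langle q,z_+\rangle_n$.

We have $\|z\|_n\le1+o_{\rm P}(1)$ uniformly, so $D\ge-o_{\rm P}(1)$. If $D\to0$, then $\|z_+-q\|_n\to0$ and $\|z_-\|_n\to0$. Consequently $w^\top w_q=\langle q,z\rangle_n(1+o_{\rm P}(1))\to1$.

Now let $q^+,q^-$ be two orthogonal such vectors. Suppose that the $M_k$-weighted mean of $D(q^{\operatorname{sgn}a_k},\hat w_k)$ is at most $o_{\rm P}(1)$. By Markov's inequality,

$$F=\sqrt{c_n}\,\{M^+q^+-M^-q^-+o_{\rm P}(M)\},\qquad f=M^+A_+-M^-B_++o_{\rm P}(M),\tag{A5}$$

where $A=w_{q^+}^\top\tilde x$ and $B=w_{q^-}^\top\tilde x$. These Gaussian variables have means tending to zero and covariance matrix tending to $\theta_2\mathbb I$. Therefore

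$$\|f\|_x^2=\theta_2\left\{\frac{(M^+)^2+(M^-)^2}{2}-\frac{M^+M^-}{\pi}\right\}+o_{\rm P}(M^2).\tag{A6}$$

The projection of $f$ on linear functions is $(M^+A-M^-B)/2+o_{\rm P}(M)$.

*Step 2: the upper bound.* Solving $\tilde Xw=F_\pm$ reproduces the fitted values with two units. Their penalty, after balancing the layers, is $2\lambda c_n^{-1/2}(\|F_+\|_n+\|F_-\|_n)(1+o_{\rm P}(1))$. The minimizer's penalty is at least $2\lambda M$. Thus, with $q^\pm=F_\pm/\|F_\pm\|_n$,

$$M(1-o_{\rm P}(1))\le\frac{\|F_+\|_n+\|F_-\|_n}{\sqrt{c_n}}\le\sum_kM_k\{1-D(q^{\operatorname{sgn}a_k},\hat w_k)\}.$$

If $F_\pm=0$, take $q^\pm=0$; the display then gives $M^\pm=o_{\rm P}(M)$, and that term can be dropped. So Step 1 applies.

By (A6) and $2M^+M^-\le(M^+)^2+(M^-)^2$, the linear projection accounts for at most the fraction

$$\frac{1/4}{1/2-1/(2\pi)}+o_{\rm P}(1)=\frac{\pi}{2(\pi-1)}+o_{\rm P}(1)$$

of $\|f\|_x^2$. Maximizing the expression in Lemma 1 over $\|f\|_x$ gives the bound.

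*Step 3: the two signs enter together.* Let $\lambda^\pm=\max_{\|w\|=1}\pm\langle y,(\tilde Xw)_+\rangle_n$, so that $\lambda_{\max}=\max(\lambda^+,\lambda^-)$. Use $\pm y\le y_\pm$ for an upper bound and $w=w_{q^\pm}$, now with $q^\pm=y_\pm/\|y_\pm\|_n$, for a lower bound. This gives $\lambda^\pm=\sigma\sqrt{c_n/2}\,(1+o_{\rm P}(1))$.

Given $\beta_0$, the symmetry $(X,\varepsilon)\mapsto(-X,-\varepsilon)$ shows that $\lambda^+$ and $\lambda^-$ have the same law. Suppose $\|\beta_0\|\le1$, and consider the set where $\|\tilde X\|\le2\sqrt p$ and $\|y\|_n\le2\sigma$, which has probability tending to one. On this set, each $\lambda^\pm$ is a $C\sqrt{c_n/n}$-Lipschitz function of the underlying standard Gaussians. Lipschitz extension and Gaussian concentration give

$$\lambda^+-\lambda^-=O_{\rm P}(\sqrt{c_n/n})=o_{\rm P}(\tau\sqrt{c_n}).$$

*Step 4: attainment.* Put $d_n=\lambda_{\max}-\lambda=\sqrt2\,tc_n\omega_n(1+o_{\rm P}(1))$. Every network satisfies

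$$L(\Theta)-L(0)\ge2\sum_kM_k\left\{\lambda_{\max}-\operatorname{sgn}(a_k)\langle y,(\tilde X\hat w_k)_+\rangle_n\right\}-2d_nM+\|F\|_n^2,\tag{A7}$$

with equality when $|a_k|=\|w_k\|$ for all $k$. Take the two maximizers defining $\lambda^\pm$, each with $M_k=d_n/c_n$. By Steps 1 and 3, they achieve the value $-2c_n^{-1}d_n^2(1+o_{\rm P}(1))$.

At a global minimizer, the weighted mean of the nonnegative terms in braces is therefore at most $d_n=o_{\rm P}(\lambda_{\max})$. So (A5) holds with $q^\pm\propto y_\pm$, and (A7) yields

$$-2d_nM+c_n\{(M^+)^2+(M^-)^2\}(1+o_{\rm P}(1))\le-2c_n^{-1}d_n^2(1+o_{\rm P}(1)).$$

Completing squares gives $M^\pm=\sqrt2\,t\omega_n(1+o_{\rm P}(1))$. Since $\ell=(A-B)/\sqrt2+o_{\rm P}(1)$, we have $\langle f,\ell\rangle_x=t\theta_2\omega_n(1+o_{\rm P}(1))$. Equation (A6) and Lemma 1 give the stated limit. $\square$

### A.4 Proof of Theorem 4

Let $P$ be the centering matrix and $\rho^\circ=\|X^\top y^\circ\|/n$. The direction of $X^\top y^\circ$ is within $O_{\rm P}(n^{-1/2})$ of $\hat u$, so $\langle y^\circ,X\hat u\rangle_n=\rho^\circ+O_{\rm P}(n^{-1})$. By the proof of Lemma 2, $X\hat u$ has mean $o_{\rm P}(1)$, second moment $N+o_{\rm P}(1)$, and bounded eighth moment.

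*Upper bound.* Take $K$ identical units with $w_k=s\hat u$, $b_k=b_*$ and $a_k=s\operatorname{sgn}\phi'(b_*)$, where $K\Lambda s^2=t\omega_n$. Since $\phi''(b_*)=0$, the error of the linear approximation to $\phi(b_*+z)$ is at most $C|z|^3$. It is at most $Cz^4$ if $\phi$ is affine near $b_*$.

Hence $PF=t\omega_nPX\hat u$ up to an error of $O_{\rm P}(\tau^2/K)$ or $O_{\rm P}(\tau^{5/2})$, respectively. With the best intercept,

$$\inf L^\circ-\|y^\circ\|_n^2\le-Nt^2\omega_n^2+o_{\rm P}(\tau^2).\tag{A8}$$

*Lower bound.* Any network can be written as $f=a_0+\sum_kM_k\varphi_k(\hat w_k^\top x)$. Here $M_k=\Lambda|a_k|\|w_k\|$, $\|\hat w_k\|=1$, and $\varphi_k$ is 1-Lipschitz with $\varphi_k(0)=0$. Let $M=\sum_kM_k$ and $D_k=\rho^\circ-\langle y^\circ,\varphi_k(X\hat w_k)\rangle_n$. Then

$$L^\circ-\|y^\circ\|_n^2\ge2\sum_kM_kD_k-2Nt\omega_nM+\|PF\|_n^2+(\bar y-\bar F)^2.\tag{A9}$$

Lemma 6(i) gives $D_k\ge-O_{\rm P}(n^{-1/2})=-o_{\rm P}(\tau)$ uniformly. For a near-minimizer, (A8) and (A9) show that $M>0$ and that the weighted mean of the $D_k$ is at most $Nt\omega_n\to0$. Lemma 6(ii) and Markov's inequality then give

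$$F=a_0\mathbf 1+M\{X\hat u+o_{\rm P}(1)\},\qquad f=a_0+M\{\ell+o_{\rm P}(1)\}.$$

Substituting in (A9) and comparing with (A8),

$$N(M-t\omega_n)^2+(\bar y-\bar F)^2\le o_{\rm P}(\tau^2+M^2).$$

Thus $M=t\omega_n(1+o_{\rm P}(1))$. Since $\bar y=O_{\rm P}(n^{-1/2})$, we also get $a_0=o_{\rm P}(\tau)$. Lemma 1 completes the proof. $\square$

## B Technical Lemmas and Their Proofs

**Lemma 1.** *We have $\|\ell\|_x^2\xrightarrow{\rm P}\theta_2$. Every square-integrable predictor $f$ computed from $(X,y)$ satisfies*

$$\theta_2\omega_n^2\,\mathcal E(f)=2\omega_n\langle f,\ell\rangle_x-\|f\|_x^2+o_{\rm P}(\omega_n\|f\|_x).$$

*Proof.* We have $\|X\|^2=O_{\rm P}(p)$ and $\|y-\varepsilon\|_n=o_{\rm P}(1)$. Given $\varepsilon$, the vector $X^\top\varepsilon$ is $\mathcal N(0,\|\varepsilon\|^2\Sigma)$. Hence $\|X^\top y\|^2=\sigma^2np(1+o_{\rm P}(1))$ and $\hat u^\top\Sigma\hat u\xrightarrow{\rm P}\theta_2$.

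The posterior of $\beta_0$ is Gaussian, with covariance at most $p^{-1}\tau\mathbb I$ and mean

$$(X^\top X+\sigma^2p\tau^{-1}\mathbb I)^{-1}X^\top y=\omega_n(\hat u+o_{\rm P}(1)).$$

The vector $g=\mathbb E_x[f(x)x]$ is a function of the data, and $\|g\|\le C\|f\|_x$. Thus

$$\langle f,f_0\rangle_x=g^\top\beta_0=\omega_ng^\top\hat u+\|f\|_x\left\{o_{\rm P}(\omega_n)+O_{\rm P}(\sqrt{\tau/p})\right\}.$$

Finally, $\sqrt{\tau/p}=o(\omega_n)$ because $n\tau\to\infty$. $\square$

**Lemma 2.** *Let $c<\infty$. There are events $E_n$, with probability tending to one, on which*

$$n^{-1/2}\|\tilde X\|+\|y\|_{n,8}+\|h\|_{n,8}+\|\tilde Xv\|_{n,4}\le C,\qquad|u^\top v|\le\epsilon_n,$$

*and on which, uniformly, $\rho_n\to\rho$, $\|h\|_n^2\to N$, $\langle y,h^3\rangle_n\to3\rho N$ and $\|v\|^2\to V$.*

*Proof.* Let $W=XX^\top/n$. W.p.a.1, $\|W\|\le C$. Also $n^{-1}\operatorname{Tr}W\to c$ and $n^{-1}\operatorname{Tr}W^2\to cN$ in probability. Since $\|y-\varepsilon\|_n=o_{\rm P}(1)$,

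$$\|y\|_n^2\xrightarrow{\rm P}\sigma^2,\qquad\langle y,Wy\rangle_n\xrightarrow{\rm P}\sigma^2c,\qquad\|Wy\|_n^2\xrightarrow{\rm P}\sigma^2cN.$$

For every orthogonal $O$, $(OX,Oy)$ has the law of $(X,y)$. So the $n\times2$ matrix $(y,Wy)$ can be represented as a standard Gaussian $n\times2$ matrix times a $2\times2$ matrix that converges in probability. Its empirical moments therefore converge to Gaussian moments, and those of odd degree are $O_{\rm P}(n^{-1/2})$.

Now $h=(Wy+\bar y\mathbf 1)/\rho_n$, $\langle y,h\rangle_n=\rho_n$ and $\rho_nu^\top v=\langle y,h^2\rangle_n$. This proves every claim except those about $\|v\|$ and $\tilde Xv$.

For these, let $q=yh$, a function of $(y,Wy)$. It is asymptotically orthogonal to $y$ and $Wy$, and $\|q\|_n^2\to\sigma^2N+2\rho^2$. Given $(y,Wy)$, the law of $W$ is invariant under conjugation by rotations that fix both vectors. Hence $\langle q,Wq\rangle_n=c\|q\|_n^2+o_{\rm P}(1)$, and

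$$\|v\|^2=\rho_n^{-2}\left(\langle q,Wq\rangle_n+\bar q^{\,2}\right)\xrightarrow{\rm P}N+2c+1=V.$$

Lastly, $\tilde Xv=Wq/\rho_n+\mathbf 1$. The projection of $Wq$ on the span of $y,Wy,q$ has bounded fourth moment, because these three vectors do and their limiting Gram matrix is nonsingular. By the same invariance, the rest of $Wq$ has a uniformly distributed direction in the orthogonal complement. Its fourth moment is also bounded w.p.a.1. $\square$

The next three lemmas impose Assumption 3 and $\lambda\ge\underline\lambda$. They use two consequences of Hölder's inequality on $E_n$:

$$\big\|\,y|d|^{3/4}\big\|_n\le C\|d\|_n^{3/4},\qquad\langle|y|,|d|^{7/4}\rangle_n\le C\|d\|_n^{7/4}.\tag{B1}$$

Note that a bounded Lipschitz function is Hölder continuous with exponent $3/4$.

Let $\psi'$ be bounded and Lipschitz, with $\psi(z)=Az^2+Bz^3+O(z^4)$ and $\psi'(z)=2Az+O(z^2)$. Expanding $\psi$ to first order around $sh$ and using (B1), we obtain

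$$\begin{aligned}\langle y,\psi(sh+\tilde Xw')\rangle_n={}&A\rho_n\left(s^2u^\top v+2s\,v^\top w'\right)+Bs^3\langle y,h^3\rangle_n\\&+O\left(s^4+s^2\|w'\|+\|w'\|^{7/4}\right).\end{aligned}\tag{B2}$$

By Assumption 3, this applies to the following functions.

| $\psi$ | $A$ | $B$ |
|---|---|---|
| $\psi_1=\phi-\phi_1z$ | $\phi_2/2$ | $\phi_3/6$ |
| $\psi_2=z\phi'-\phi_1z$ | $\phi_2$ | $\phi_3/2$ |
| $\psi_3=z\phi'-\phi+z^2\phi''$ | $3\phi_2/2$ | $4\phi_3/3$ |

**Lemma 3.** *Consider stationary points of (1), of any widths, with $0<m\to0$. Then $F=\phi_1mh+o(m)$. Uniformly over nonzero units, $w_k=a_k(u+o(1))$ and*

$$\lambda_0-\lambda=\alpha m-\gamma a_k^2+o(m)+O(\epsilon_n\sqrt m).$$

*Proof.* Drop the index $k$. Put $\nu=\lambda_0/\lambda$, which is bounded above and away from zero.

By (A2) and (B1), $e\,\phi'(z)=\phi_1y+O(m^{3/8})$. So (A1) gives $w=\nu a(u+O(m^{3/8}))$, and hence $z=\nu ah+O(m^{7/8})$. Applying (B1) a second time,

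$$e\,\phi'(z)=y\,\phi'(\nu ah)+O(m^{21/32})=\phi_1y+\phi_2\nu a\,yh+o(\sqrt m).$$

Thus $w=\nu a\{u+\kappa\nu av+o(\sqrt m)\}$. Let $s=u^\top w$ and $w'=w-su$. Since $u^\top v\to0$,

$$s=\nu a(1+o(1)),\qquad w'=\kappa s^2v+o(|s|\sqrt m).$$

Let $R$ denote any term of size $o(m)+O(\epsilon_n\sqrt m)$. Then (B2) becomes

$$\langle y,\psi(z)\rangle_n=s\left\{\rho(2A\kappa V+3BN)s^2+R\right\}.\tag{B3}$$

We have $\langle y,z\rangle_n=\rho_ns$ exactly. Both $\phi(z)$ and $z\phi'(z)$ equal $\phi_1sh+o(|s|)$, so $F=\phi_1\nu mh+o(m)$. The first equation of (A1) now reads

$$\lambda a=s\left\{\lambda_0+\rho\left(\phi_2\kappa V+\tfrac12\phi_3N\right)s^2-\alpha\nu m+R\right\}.$$

This implies $\lambda=\nu\lambda_0+o(1)$, and so $\nu\to1$. The claims about $F$ and $w_k$ follow.

Taking the inner product of the second equation of (A1) with $w$ gives

$$\lambda s^2\left\{1+\kappa^2Vs^2+o(m)\right\}=as\left\{\lambda_0+\rho\left(2\phi_2\kappa V+\tfrac32\phi_3N\right)s^2-\alpha m+R\right\}.$$

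Multiply the last two displays, cancel $as^2$, and use $\lambda_0\kappa^2\to\rho\phi_2\kappa$. The result is $\lambda^2-\lambda_0^2=2\lambda_0(\gamma s^2-\alpha m)+R$. Dividing by $\lambda+\lambda_0$ proves the last claim. $\square$

**Lemma 4.** *In Lemma 3, suppose also that $K$ is bounded and $m/\epsilon_n^2\to\infty$. Let $|t_k|\le1$, and let $\xi$ be the direction whose $k$-th block is $t_k(a_k,\,w_k+\kappa a_k^2v)$. Then*

$$\tfrac12\,\xi^\top\nabla^2L\,\xi=4\alpha\Big(\sum_kt_ka_k^2\Big)^2-4\gamma\sum_kt_k^2a_k^4+o(m^2).$$

*Proof.* With dots denoting derivatives along $\xi$, the left side equals $\|\dot F\|_n^2-\langle e,\ddot F\rangle_n+\lambda\|\xi\|^2$. Put $g_k=\kappa a_k^2\tilde Xv$. Then

$$\dot F=\sum_kt_ka_k\left\{\phi(z_k)+\phi'(z_k)(z_k+g_k)\right\}=2\phi_1\Big(\sum_kt_ka_k^2\Big)h+o(m),$$

which gives the first term.

The remaining terms separate over units, with weights $t_k^2$. A unit contributes $2a\phi'(z)(z+g)+a\phi''(z)(z+g)^2$ to $\ddot F$. By (A1), it contributes

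$$a\langle e,\phi(z)+z\phi'(z)+2\phi'(z)g\rangle_n+\lambda\kappa^2a^4\|v\|^2$$

to $\lambda\|\xi\|^2$. Its net contribution is

$$-a\langle e,\psi_3(z)\rangle_n-2a\langle e,z\phi''(z)g\rangle_n-a\langle e,\phi''(z)g^2\rangle_n+\lambda\kappa^2a^4\|v\|^2.$$

Since $\|g\|_{n,4}=O(m)$, the third term is $O(m^{5/2})$. Since also $\|\psi_3(z)\|_n=O(m)$ and $z\phi''(z)$ is bounded, replacing $e$ by $y$ in the first two terms costs $O(m^{5/2})$. Up to $o(m^2)$, the three terms that remain are as follows.

- By (B3), the first is $-\rho(3\phi_2\kappa V+4\phi_3N)a^4$.
- By (B1), $yz\phi''(z)=\phi_2a\,yh+o(\sqrt m)$, so the second is $-2\rho\phi_2\kappa Va^4$.
- The fourth is $\rho\phi_2\kappa Va^4$.

Their sum is $-4\gamma a^4$. $\square$

The next lemma rules out large networks whose units cancel out of sample.

**Lemma 5.** *For each $\delta_1>0$ there is $\delta>0$ such that, for large $n$, every stationary point of any width with $m\ge\delta_1$ has $\|f\|_x>\delta$.*

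*Proof.* Otherwise, take a sequence with $m\ge\delta_1$ and $\|f\|_x\to0$. By (A2), $\langle y,F\rangle_n\ge\underline\lambda\delta_1$. Order the units by decreasing $|a_k|$, padding with zero units, so that $|a_k|\le Ck^{-1/2}$.

Choose independent standard Gaussian coordinates $\xi_1,\xi_2,\dots$, linear in $x$, by Gram–Schmidt, such that

$$f=\eta_0\xi_1+b_0+\sum_ka_k\psi_1(\eta_k^\top\xi+b_k),$$

with $\eta_k$ supported on the first $k+1$ coordinates. Here $|\eta_0|+|b_0|\le C$ and $\|\eta_k\|+|b_k|\le C|a_k|$.

Let $f_j$ retain the affine part and the first $j$ terms of the sum. Since $|\psi_1(z)|\le C|z|^{7/4}$, (B1) gives

$$\|f-f_j\|_x+|\langle y,F-f_j(X)\rangle_n|\le C\sum_{k>j}|a_k|^{11/4}\le Cj^{-3/8}.\tag{B4}$$

Pass to a subsequence along which every coefficient converges, and mark the limits with a star. Let $f_j^*$ be the corresponding limit of $f_j$. Then $|f_j-f_j^*|\le o(1)(1+\|\xi\|)$ on $\mathbb R^{j+1}$. By (B4), $f_j^*\to0$ in Gaussian $L^2$ as $j\to\infty$. Therefore

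$$f_j^*=-\sum_{k>j}a_k^*\psi_1(\eta_k^{*\top}\xi+b_k^*)\quad\text{in }L^2.$$

Take conditional expectations given the first $j+1$ coordinates. With $\eta_{k,j}^*$ the restriction of $\eta_k^*$ to those coordinates,

$$|f_j^*(\xi)|\le C\sum_{k>j}|a_k^*|\left(|\eta_{k,j}^{*\top}\xi|^{7/4}+|a_k^*|^{7/4}\right).$$

Both sides are continuous, so this holds at every $\xi\in\mathbb R^{j+1}$, including the sample points. By (B1), $|\langle y,f_j^*(X)\rangle_n|\le Cj^{-3/8}$. Together with (B4), this gives $\limsup\langle y,F\rangle_n\le Cj^{-3/8}$ for every $j$, a contradiction. $\square$

**Lemma 6.** *Let $c<\infty$. For unit vectors $w\in\mathbb R^p$ and 1-Lipschitz functions $\varphi$ with $\varphi(0)=0$, put $D(\varphi,w)=\rho^\circ-\langle y^\circ,\varphi(Xw)\rangle_n$.*

*(i) $\inf_{\varphi,w}D(\varphi,w)\ge-O_{\rm P}(n^{-1/2})$.*

*(ii) For each $\eta>0$ there is $\eta'>0$ such that, w.p.a.1, every pair with $D(\varphi,w)\le\eta'$ satisfies $\|\varphi(Xw)-X\hat u\|_n+\|\varphi(w^\top\cdot)-\ell\|_x\le\eta$.*

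*Proof.* Let $G\in\mathbb R^{n\times p}$, $\zeta\in\mathbb R^n$, $\xi\in\mathbb R^p$ and $g_0\in\mathbb R$ have independent standard Gaussian entries. For compact $T\subset\mathbb R^p\times\mathbb R^n$, the min–max comparison of Gordon (1985) gives

$$\begin{aligned}&{\rm P}\Big(\min_{(b,q)\in T}\max_{\|a\|=1}\{a^\top(Gb-q)+g_0\|b\|\}\le0\Big)\\&\qquad\le{\rm P}\Big(\min_{(b,q)\in T}\max_{\|a\|=1}\{a^\top(\|b\|\zeta-q)+\xi^\top b\}\le0\Big).\end{aligned}$$

Restricting the left side to $g_0\le0$ yields

$${\rm P}\big(\exists(b,q)\in T:Gb=q\big)\le2\,{\rm P}\big(\exists(b,q)\in T:\big\|q-\|b\|\zeta\big\|\le|\xi^\top b|\big).\tag{B5}$$

*Reduction.* Condition on $(\beta_0,y)$. Then $X=y\varpi^\top+G\Omega^{1/2}$, where

$$\varpi=\frac{\Sigma\beta_0}{\sigma^2+\beta_0^\top\Sigma\beta_0},\qquad\Omega=\Sigma-\varpi\beta_0^\top\Sigma.$$

Put $r=y^\circ/\|y^\circ\|_n$ and $R_n^2=\|y^\circ\|_n^2\|\varpi\|^2+n^{-1}\operatorname{Tr}\Omega$, which tends to $c$. Computing $X^\top r$ gives $\rho^\circ/\|y^\circ\|_n=R_n+O_{\rm P}(n^{-1/2})$.

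Apply (B5) with $b=\Omega^{1/2}w$ and $q=z-y\varpi^\top w$. To exclude $z=Xw$ from a compact set determined by $(\beta_0,y)$, it suffices to exclude all vectors $z=\varsigma\zeta+d$ with $\varsigma\in[C^{-1},C]$ and

$$\|d\|_n\le\max_\pm\big\|\,\|y\|_n\varpi\pm n^{-1/2}\Omega^{1/2}\xi\big\|=R_n+O_{\rm P}(n^{-1/2}).$$

The sets excluded below are closed by the Arzelà–Ascoli theorem. We may intersect them with $\{\|z\|_n\le C\}$, which contains every $Xw$ w.p.a.1.

(i) Because $\bar r=0$,

$$\sup_{\varphi,\varsigma}|\langle r,\varphi(\varsigma\zeta)\rangle_n|\le C\int\Big|\frac1n\sum_ir_i\{\mathbf 1(\zeta_i\le s)-\Phi(s)\}\Big|\,ds.$$

The integral has expectation at most $n^{-1/2}\int\sqrt{\Phi(1-\Phi)}$. Let $d'=\varphi(z)-\varphi(\varsigma\zeta)$. Since $|d'|\le|d|$ entrywise,

$$\langle r,\varphi(z)\rangle_n=\langle r,d'\rangle_n+O_{\rm P}(n^{-1/2})\le R_n+O_{\rm P}(n^{-1/2}).$$

This proves (i).

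(ii) Work on events where the preceding remainders vanish and the empirical law of $(r_i,\zeta_i)$ converges, with second moments, to $\mathcal N(0,\mathbb I_2)$. Consider any sequence with $\langle r,\varphi_n(z)\rangle_n\to\sqrt c$. Near-equality in the Cauchy–Schwarz inequality gives

$$d'=\sqrt c\,r+o(1),\qquad|d|=\sqrt c\,|r|+o(1).$$

Pass to a subsequence along which $\varsigma$ converges, $\varphi_n\to\varphi$ locally uniformly, and the empirical law of $(r_i,\zeta_i,d_i)$ converges. The Gaussian limit has full support. So, for all real $s$ and $s'$, at least one sign satisfies $\varphi(s\pm s')-\varphi(s)=s'$.

Taking $s=0$ and both signs of $s'$ gives $\{\varphi(s'),\varphi(-s')\}=\{s',-s'\}$. As $\varphi$ is 1-Lipschitz, it equals $\pm\mathrm{id}$. The $z_i^2$ are uniformly integrable under their empirical laws, so $\|\varphi_n(z)\mp z\|_n\to0$. Also $\varphi_n\to\pm\mathrm{id}$ in $L^2(\mathcal N(0,s^2))$, uniformly for $s\in[C^{-1},C]$.

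By the reduction, the same conclusions hold w.p.a.1 for $z=Xw$, to any prescribed accuracy, once $D(\varphi,w)$ is small enough. Then $\pm\langle r,Xw\rangle_n$ is close to $\sqrt c$. Since $X^\top r/n=\sqrt c\,\hat u+o_{\rm P}(1)$, the vector $\pm w$ is close to $\hat u$. This proves (ii). $\square$
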